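\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathrm{err}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bl}{\bar\lambda}

\begin{document}
\title{Exact Smooth Minimax Optimization for Group Fairness in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) commonly enforces group fairness through a smooth minimax objective built from surrogate losses. The solution of such an objective need not be fair, however quickly it is found. This paper shows that smoothness and convexity are compatible with exactness. We construct a closed-form, smooth, convex-concave loss whose saddle points give Bayes-optimal classifiers under demographic parity, equal opportunity or accuracy parity constraints. Its primal gap bounds both the excess 0-1 error and the true fairness violation linearly. For models with fixed features, the resulting algorithm, federated exact augmented Lagrangian (FedEAL), has optimization error $\mathcal O(\log^2T/T^2)$ after $T$ rounds under arbitrary heterogeneity. We also prove that stronger regularity is impossible. Whatever the number of outputs and multipliers, no exact objective is strongly concave, or smooth with the Polyak--{\L}ojasiewicz property, or convex-concave and twice continuously differentiable.
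\end{abstract}

\section{Introduction}
Federated learning (FL) \cite{fedavg} trains one model on data that remain with their owners. When the model makes decisions about people, it is often required to have similar acceptance rates or error rates across sensitive groups. These rates are discontinuous in the model, whereas FL works by averaging gradients. The usual response is to replace each rate by a smooth surrogate, attach a multiplier, and solve a minimax problem.

Dunda and Song \cite{ffalm} follow this route with FFALM, an augmented Lagrangian method in which equal cross entropy stands in for equal accuracy. They motivate the substitution by the theory of surrogate losses \cite{bjm}. They also state an $\mathcal O(T^{-2/3})$ rate for objectives that are smooth, strongly concave in the multiplier, and Polyak--{\L}ojasiewicz (PL) in the model. However, surrogate theory preserves minimizers, and a constraint depends on values. The global solution under cross-entropy parity can have an accuracy gap of $16$ percentage points (Appendix~\ref{app:ex}). This raises a question that comes before any convergence rate: is there a well-behaved minimax objective whose solution is the optimal fair classifier?

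\subsection{Contributions}
We answer this question and determine how regular such an objective can be. We call an objective \emph{exact} if its saddle points over unrestricted models give optimal fair classifiers.
\begin{itemize}
\item We construct an exact objective that is an average of per-sample losses, convex in the model outputs, concave in the multipliers, and smooth. No parameter has to be sent to a limit. Its primal gap bounds the excess 0-1 error and the true fairness violation linearly (Theorem~\ref{thm:exact}). To our knowledge, it is the first objective with these properties.
\item For any network with a linear last layer, every stationary point of the population objective is optimal and fair up to a term of second order in the approximation errors of its features (Corollary~\ref{cor:net}).
\item For fixed features, we obtain a federated algorithm with optimization error $\mathcal O(\log^2T/T^2)$ in the true metrics, with no assumption on heterogeneity (Theorem~\ref{thm:rate}).
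\item We prove that strong concavity and the PL condition each rule out exactness. So does convexity combined with a continuous mixed second derivative (Theorem~\ref{thm:no}). The last case covers the Lagrangian of every program built from differentiable convex surrogates.
\end{itemize}

\section{Related Work}
We group earlier results by training setting, and then credit the ideas used in our proofs.

\subsection{Fairness and surrogates in centralized learning}
Convex relaxations of fairness constraints \cite{zafar,wu} are easy to optimize but can return unfair classifiers \cite{lohaus}. Tighter smooth surrogates give up convexity \cite{khatti}. Other methods keep the true constraints by calling a cost-sensitive classification oracle \cite{agarwal}, playing a non-zero-sum game \cite{cotter}, or thresholding estimated probabilities afterwards \cite{hardt,menon}. Song et al.\ \cite{song} study Fisher consistency when the weight of the fairness term is fixed. In our problem, the objective must also determine that weight.

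The closest result is due to Cao et al.\ \cite{cao}. Without constraints, they use an infimal convolution to obtain smooth convex losses with linear regret bounds, avoiding the square-root barrier of \cite{fw}. Our loss shares their inner minimization over decisions and the additive form of their Bayes risk. Their loss is built for one cost matrix, and inserting a multiplier into that matrix does not in general give a concave function of the multiplier.

\subsection{Fairness in FL}
FairFed \cite{fairfed} reweights clients, and FedFB \cite{fedfb} reweights groups. FPFL \cite{fpfl} and FFALM \cite{ffalm} apply multiplier methods to surrogate constraints. The Lagrangian of FFALM is affine in its multiplier, so it lacks the strong concavity assumed in its analysis. The guarantees of \cite{bgl} concern upper bounds on group losses. FedFACT \cite{fedfact} targets the Bayes-optimal fair classifier. Given approximate best responses, its in-processing method has rate $\mathcal O(T^{-1/2})$ for a mixture of $T$ classifiers.

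\subsection{Origins of the techniques}
Moving a multiplier to the minimizing side and penalizing its error is the idea behind exact augmented Lagrangians \cite{fletcher,dipillo}. The linear part of our loss has the form of a doubly robust estimator \cite{dr}. The algorithm combines FISTA \cite{fista} with cutting-plane certificates \cite{nor}. One step of the impossibility proof resembles Osband's principle \cite{fz}, and its PL case uses an observation from \cite{nouiehed}.

\section{Preliminaries}
This section fixes the notation, the fair classification problem, and the class of minimax objectives.

\subsection{Notations}
A sample is $(X,Z)\sim P$, where $X$ is the input and $Z=(Y,S)$ consists of a label $Y\in\{-1,1\}$ and a sensitive attribute $S\in\{0,1\}$. The attribute need not be visible in $X$. A classifier is a measurable function $h$ with values in $[-1,1]$, which predicts $1$ with probability $(1+h(X))/2$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_P$ for the $L_2(P)$ norm, and $\mathrm{clip}$ for the projection onto $[-1,1]$. A function is \emph{smooth} if its gradient is Lipschitz on bounded sets. It satisfies the \emph{PL condition} with constant $\mu>0$ if $\frac12\|\nabla F\|^2\ge\mu(F-\inf F)$.

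\subsection{Group Fairness Metrics}
We treat the four probabilities in the law of $Z$ as known. The signed gaps for demographic parity (DP), accuracy parity (AP) and equal opportunity (EO) all have the form $\E[g(Z)h(X)]$, with
\[
g_{DP}=\frac{\mathbf 1_{s=0}}{2P(S=0)}-\frac{\mathbf 1_{s=1}}{2P(S=1)},\qquad
g_{AP}=y\,g_{DP},\qquad
g_{EO}=\frac{\mathbf 1_{y=1,s=0}}{2P(Y=1,S=0)}-\frac{\mathbf 1_{y=1,s=1}}{2P(Y=1,S=1)}.
\]
More generally, let $c(z)=(c_0(z),\dots,c_m(z))$ with $c_0(z)=-y/2$. Then $\err(h)=\frac12+\E[c_0h]$ is the 0-1 error. With $\Delta_j(h)=\E[c_jh]$ and a tolerance $\tau\ge0$, the fair classification problem is
\begin{equation}\label{eq:fair}
\OPT=\min_h\ \err(h)\quad\text{s.t.}\quad \Delta_j(h)\le\tau,\quad j=1,\dots,m .
\end{equation}
A two-sided parity constraint is the case $m=2$, $c_1=g$, $c_2=-g$. A minimizer $h^*$ exists because the feasible set is weakly compact and contains $h=0$. We write $\viol(h)=\max_j(\Delta_j(h)-\tau)_+$.

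Our positive results hold for any finite-valued $Z$ and any $c_1,\dots,c_m$. They therefore cover equalized odds and several groups. Including the client index in $Z$ gives per-client constraints.

\subsection{Minimax FL Framework}
\begin{definition}\label{def:form}
A \emph{formulation} consists of a closed convex set $\Lambda\subseteq\R^{d_\lambda}$, a loss $\ell(q,\lambda;z)$ and a link $\psi(q,\lambda)\in[-1,1]$, where $q\in\R^{d_q}$ is a vector of scores. On some open convex set containing $\Lambda$, the loss is concave and differentiable in $\lambda$, and $\ell$ and $\nabla_\lambda\ell$ are continuous in $(q,\lambda)$.
\end{definition}
The dimensions and the link are arbitrary. Everything may depend on $c$, $\tau$ and the law of $Z$. For a square-integrable score function $q(\cdot)$, put
\[
F(q,\lambda)=\E\,\ell(q(X),\lambda;Z),\qquad R(q)=\sup_{\lambda\in\Lambda}F(q,\lambda),\qquad R^*=\inf_qR(q),\qquad h_{q,\lambda}(x)=\psi(q(x),\lambda).
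\]
A pair $(q,\lambda)$ is a saddle point if $q$ minimizes $F(\cdot,\lambda)$ and $\lambda$ maximizes $F(q,\cdot)$ on $\Lambda$.
\begin{definition}\label{def:exact}
A formulation is \emph{exact} on a family of distributions if, for some $M<\infty$, each distribution in the family has a saddle point with $\sup_x\|q(x)\|\le M$ and $\|\lambda\|\le M$, and $h_{q,\lambda}$ solves \eqref{eq:fair} at each of its saddle points.
\end{definition}

In FL, each of $N$ clients holds $n_i$ samples from its own distribution $P_i$, and all $n=\sum_in_i$ samples are independent. The target is $P=\sum_ip_iP_i$ with $p_i=n_i/n$. For a model $q_w$, let $F_{i,S}(w,\lambda)$ be the average loss on client $i$, and let $F_S=\sum_ip_iF_{i,S}$. In one round, the server broadcasts $(w,\lambda)$ and averages the replies.

\section{FedEAL}
We describe the objective and the algorithm, and then state their guarantees.

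\subsection{Solving the Fair Problem Exactly}
\subsubsection{Problem formulation}
The Lagrangian of \eqref{eq:fair} is
\[
\mathcal L(h,\lambda)=\err(h)+\sum_{j=1}^m\lambda_j(\Delta_j(h)-\tau).
\]
It is affine in each argument. The only obstacle to using it with an unconstrained output $f(x)$ is the requirement $f(x)\in[-1,1]$. An augmented Lagrangian enforces this requirement smoothly, but it needs a separate multiplier for every input. The correct multiplier at $x$ is $\ip{\bl}{v(x)}$, where
\[
\bl=(1,\lambda),\qquad v(x)=\E[c(Z)\mid X=x].
\]
Since $v$ is a conditional mean, the model can learn it by least squares.

We therefore use scores $q=(f,V)\in\R\times\R^{m+1}$. Fix $A,\beta>0$ and set
\[
\Lambda=\{\lambda\in\R_+^m:\|\lambda\|_1\le A\},\qquad \kappa=\sqrt{1+A^2},\qquad\gamma=4\kappa^2/\beta .
\]
The proposed loss is
\begin{equation}\label{eq:loss}
\ell(q,\lambda;z)=\ip{\bl}{c(z)}f-\tau\sum_j\lambda_j+\frac\gamma2\|V-c(z)\|^2+\min_{|a|\le1}\Big\{\ip{\bl}{V}(a-f)+\frac\beta2(a-f)^2\Big\}.
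\end{equation}
The link is the minimizing value of $a$, which does not involve $z$:
\begin{equation}\label{eq:link}
\psi(q,\lambda)=\mathrm{clip}\big(f-\ip{\bl}{V}/\beta\big).
\end{equation}

\subsubsection{Local training phase}
On receiving $(w,\lambda)$, client $i$ evaluates $F_{i,S}$ and its gradient on its full dataset. It keeps no state.

\subsubsection{Aggregation phase}
The server averages the replies with weights $p_i$. It updates $w$ by accelerated projected gradient steps on a ball $\mathcal W$. Since $\lambda$ has only $m$ coordinates, it is located by cutting planes. Algorithm~\ref{alg} uses $T=K(t+2)$ rounds and returns a single model.

\begin{algorithm}
\caption{FedEAL Algorithm}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Inputs:} number of stages $K$ and steps per stage $t$. Set $\Lambda_1=\Lambda$.
\For{$k=1$ to $K$}
\State $\lambda_k\gets$ centroid of $\Lambda_k$
\State $w_k\gets$ result of $t$ FISTA steps on $F_S(\cdot,\lambda_k)$ over $\mathcal W$, from $0$ with step size $2/3$
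\State $H_k(\lambda)\gets F_S(w_k,\lambda_k)+\ip{\nabla_\lambda F_S(w_k,\lambda_k)}{\lambda-\lambda_k}$
\State $\Lambda_{k+1}\gets\{\lambda\in\Lambda_k:H_k(\lambda)\ge H_k(\lambda_k)\}$
\EndFor
\State Find a probability vector $\alpha$ minimizing $\max_{\lambda\in\Lambda}\sum_k\alpha_kH_k(\lambda)$, and set $\hat w=\sum_k\alpha_kw_k$
\State Rerun the loop with $w_k=\hat w$ in line 4, and let $\hat\lambda$ be the new $\lambda_k$ with the largest $F_S(\hat w,\lambda_k)$
\State \textbf{Return} $\hat h=\psi(q_{\hat w}(\cdot),\hat\lambda)$
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Exactness Guarantee}
\begin{assumption}[Bounded Multiplier]\label{as:mult}
There is $\lambda^*\ge0$ with $\|\lambda^*\|_1\le A/2$ such that $\mathcal L(h,\lambda^*)\ge\OPT$ for all classifiers $h$.
\end{assumption}
If $\tau>0$, this holds for \emph{every} distribution with $A=1/\tau$. Indeed, $h=0$ is strictly feasible, so a Lagrange multiplier exists, and $0\le\OPT\le\mathcal L(0,\lambda^*)=\frac12-\tau\|\lambda^*\|_1$. The assumption is thus a restriction only when $\tau=0$. Define
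\begin{gather*}
J(h)=\max_{\lambda\in\Lambda}\mathcal L(h,\lambda)=\err(h)+A\,\viol(h),\qquad
\Reg(h)=\max\Big\{\err(h)-\OPT,\ \frac A2\viol(h)\Big\},\\
\mathcal E(q,h)=\beta\|f-h\|_P^2+\gamma\|V-v\|_P^2,\qquad
F_0=\frac\gamma2\E\|c(Z)-v(X)\|^2-\frac12 .
\end{gather*}

\begin{thm}\label{thm:exact}
The formulation \eqref{eq:loss}--\eqref{eq:link} has the following properties.
\begin{enumerate}
\item For each $z$, the loss is smooth in $(q,\lambda)$, concave in $\lambda\in\R^m$, and convex in $q$ for every $\lambda\in\Lambda$.
\item For every distribution, score function $q$, maximizer $\lambda$ of $F(q,\cdot)$ on $\Lambda$, and classifier $h$,
\begin{equation}\label{eq:sandwich}
J(h_{q,\lambda})+\tfrac14\mathcal E(q,h_{q,\lambda})\ \le\ R(q)-F_0\ \le\ J(h)+\tfrac34\mathcal E(q,h).
\end{equation}
\item The formulation is exact on the distributions satisfying Assumption~\ref{as:mult}. For these distributions and $q,\lambda$ as in part 2,
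\[
\Reg(h_{q,\lambda})\le R(q)-R^* .
\]
\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:exact}.
\end{IEEEproof}
By \eqref{eq:sandwich}, a saddle point has $V=v$ and $f=h_{q,\lambda}$, so the output $f$ is itself the optimal fair classifier. The same inequality controls misspecified models.

\begin{cor}\label{cor:net}
Let Assumption~\ref{as:mult} hold, and let $q(x)=W\phi(x)$ for a square-integrable feature map $\phi$, such as the last hidden layer of a network. Let $\varepsilon_h$ and $\varepsilon_v$ be the $L_2(P)$ distances from $h^*$ and $v$ to the linear functions of $\phi$. If $\nabla_WF=0$ and $\lambda$ is first-order stationary for maximization on $\Lambda$, then
\[
\Reg(h_{q,\lambda})\le\tfrac34\big(\beta\varepsilon_h^2+\gamma\varepsilon_v^2\big).
\]
\end{cor}
For $\beta=2\kappa\varepsilon_v/\varepsilon_h$, the bound equals $3\kappa\,\varepsilon_h\varepsilon_v$. It is then small if the features represent either the optimal decision or the conditional means well. The order $\varepsilon_h\varepsilon_v$ cannot be improved in general (Appendix~\ref{app:ex}).

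\subsection{Theoretical Convergence Guarantee}
\begin{assumption}[Fixed Features]\label{as:lin}
The model is $q_w(x)=\big(\ip{w_0}{\phi(x)}/\sqrt\beta,\ W\phi(x)/\sqrt\gamma\big)$ with $\|\phi(x)\|\le1$. The parameter $w=(w_0,W)$ lies in the Euclidean ball $\mathcal W$ of radius $B$ centered at $0$.
\end{assumption}
\begin{thm}\label{thm:rate}
Under Assumptions~\ref{as:mult} and~\ref{as:lin}, for arbitrary $P_1,\dots,P_N$, the output of FedEAL satisfies
\[
\E\,\Reg(\hat h)\le\frac34\min_{w\in\mathcal W}\mathcal E(q_w,h^*)+\frac{3B^2}{(t+1)^2}+Ce^{-K/(6m)}+\frac C{\sqrt n},
\]
where $C$ depends only on $m,A,B,\beta,\tau$ and $\max_z\|c(z)\|$. With $K=\lceil12m\ln(t+1)\rceil$, the two middle terms are $\mathcal O(\log^2T/T^2)$.
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:rate}.
\end{IEEEproof}
Convexity and smoothness allow acceleration, and Theorem~\ref{thm:exact} carries the accelerated rate over to the population 0-1 metrics without a square root. The setting differs from that of \cite{ffalm}, which considers nonconvex models and local stochastic steps.

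\section{Limits of Exact Formulations}
The loss \eqref{eq:loss} is nonlinear in $\lambda$, and its mixed second derivative jumps where the clipping starts. It is also neither strongly concave nor PL. The next theorem shows that these features are forced.

\begin{thm}\label{thm:no}
Fix one of DP, AP and EO, and any $\tau\in[0,1/2)$. There is a family $\mathcal T$ of finitely supported distributions, each with uniform $Z$ and satisfying Assumption~\ref{as:mult} with $A=1$, such that no formulation that is exact on $\mathcal T$ has any of the following properties throughout $\mathcal T$.
\begin{enumerate}
\item $F(q,\cdot)$ is strictly concave on $\Lambda$ for every $q$.
\item The loss is smooth, and $F(\cdot,\lambda)$ satisfies the PL condition with a constant independent of $\lambda\in\Lambda$.
\item $F(\cdot,\lambda)$ is convex for every $\lambda\in\Lambda$, the loss is continuously differentiable, and $\nabla_\lambda\nabla_q\ell$ exists and is continuous.
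\end{enumerate}
\end{thm}
\begin{IEEEproof}
The proof is in Appendix~\ref{app:no}.
\end{IEEEproof}

Case 2 also holds when the PL condition is imposed on the parameters of a differentiable model that can produce all score vectors. Hence each of the two curvature hypotheses in \cite{ffalm} excludes exactness by itself, whichever surrogate is chosen.

Case 3 includes every convex-concave $C^2$ loss. It also includes every Lagrangian $\ell_0+\sum_j\lambda_j\ell_j$ with $\lambda\ge0$ and differentiable convex $\ell_j$. Together with Theorem~\ref{thm:exact}, this gives a sharp threshold: an exact convex-concave loss can have a locally Lipschitz gradient, but not a continuous Hessian.

Convexity and differentiability are both needed in case 3. Up to the term $-\tau\sum_j\lambda_j$, the losses $\ip{\bl}{c}\sin q$ and $\ip{\bl}{c}q+L(|q|-1)_+$ with large $L$ simply encode $\mathcal L$. They are exact on $\mathcal T$ with links $\sin q$ and $\mathrm{clip}(q)$. The first is not convex, and the second is not differentiable.

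\section{Conclusion}
We showed that group-fair classification has an exact smooth convex-concave formulation, obtained by letting the model predict the multipliers of an augmented Lagrangian. It yields a federated convergence guarantee for the true error and fairness gap. We also showed that strong concavity, the PL condition, and twice continuously differentiable convex losses are each incompatible with exactness. These impossibility results do not exclude formulations with a small bias. The least number of outputs needed for exactness, and the empirical behavior of \eqref{eq:loss} on deep networks, remain open.

\appendices
\section{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:net}}\label{app:exact}
Let $\tilde\ell(q,a,\lambda;z)$ be the expression \eqref{eq:loss} before minimizing over $a$. For a classifier $h$, let $\tilde F(q,h,\lambda)=\E\,\tilde\ell(q(X),h(X),\lambda;Z)$. Define the quadratic form
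\[
Q_\lambda(d,e)=\frac\beta2d^2+\frac\gamma2\|e\|^2-d\ip{\bl}{e},\qquad d\in\R,\ e\in\R^{m+1}.
\]
Expanding the product gives
\begin{equation}\label{eq:id}
\tilde\ell(q,a,\lambda;z)=\ip{\bl}{c(z)}a-\tau\sum_j\lambda_j+Q_\lambda\big(f-a,V-c(z)\big).
\end{equation}

\begin{lemma}\label{lem:Q}
For $\lambda\in\Lambda$,
\begin{gather}
\tfrac14(\beta d^2+\gamma\|e\|^2)\le Q_\lambda(d,e)\le\tfrac34(\beta d^2+\gamma\|e\|^2),\label{eq:Q}\\
\mathcal L(h,\lambda)+\tfrac14\mathcal E(q,h)\le\tilde F(q,h,\lambda)-F_0\le\mathcal L(h,\lambda)+\tfrac34\mathcal E(q,h).\label{eq:Ft}
\end{gather}
\end{lemma}
\begin{IEEEproof}
We have $\|\bl\|\le\kappa=\frac12\sqrt{\beta\gamma}$, so $|d\ip{\bl}{e}|\le\frac14(\beta d^2+\gamma\|e\|^2)$. This gives \eqref{eq:Q}. Next, put $a=h(X)$ in \eqref{eq:id} and write $c=v+(c-v)$. All terms linear in $c-v$ have zero mean given $X$. Hence
\[
\tilde F(q,h,\lambda)=\mathcal L(h,\lambda)+\E\,Q_\lambda(f-h,V-v)+F_0 ,
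\]
and \eqref{eq:Ft} follows from \eqref{eq:Q}.
\end{IEEEproof}

\emph{Part 1.} The function $\tilde\ell$ is affine in $\lambda$, so its minimum over $a$ is concave in $\lambda$. For $\lambda\in\Lambda$, it is jointly convex in $(q,a)$ by \eqref{eq:id} and \eqref{eq:Q}, so its minimum over $a$ is convex in $q$. The minimizer \eqref{eq:link} is unique, and Danskin's theorem gives
\begin{equation}\label{eq:danskin}
\nabla_{q,\lambda}\ell(q,\lambda;z)=\nabla_{q,\lambda}\tilde\ell(q,a,\lambda;z)\big|_{a=\psi(q,\lambda)} .
\end{equation}
Since $\tilde\ell$ is a polynomial and $\psi$ is Lipschitz on bounded sets, $\ell$ is smooth.

\emph{Part 2.} We have $F(q,\lambda')\le\tilde F(q,h,\lambda')$ for every $\lambda'$. Maximizing the upper bound in \eqref{eq:Ft} over $\Lambda$ gives the right side of \eqref{eq:sandwich}.

For the left side, $\|\nabla_\lambda\ell\|\le|f|\,\|c\|+(1+|f|)\|V\|+\tau\sqrt m$ is integrable, so we may differentiate under the expectation. By \eqref{eq:danskin}, the affine function $\tilde F(q,h_{q,\lambda},\cdot)$ is the tangent plane of $F(q,\cdot)$ at $\lambda$. By first-order optimality, $\lambda$ also maximizes this plane on $\Lambda$. Therefore
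\[
R(q)=\max_{\lambda'\in\Lambda}\tilde F(q,h_{q,\lambda},\lambda')\ge J(h_{q,\lambda})+\tfrac14\mathcal E(q,h_{q,\lambda})+F_0 .
\]

\emph{Part 3.} Assumption~\ref{as:mult} gives $\err(h)-\OPT\ge-\frac A2\viol(h)$. Hence
\begin{equation}\label{eq:reg}
0\le\Reg(h)\le J(h)-\OPT\qquad\text{for every }h.
\end{equation}
Put $q^*=(h^*,v)$. Since $J(h^*)=\OPT$ and $\mathcal E(q^*,h^*)=0$, \eqref{eq:sandwich} gives $R^*=R(q^*)=\OPT+F_0$. The regret bound now follows from \eqref{eq:sandwich} and \eqref{eq:reg}. By \eqref{eq:Ft}, every $q$ satisfies
\[
F(q,\lambda^*)=\tilde F(q,h_{q,\lambda^*},\lambda^*)\ge\OPT+F_0=R(q^*).
\]
Thus $(q^*,\lambda^*)$ is a saddle point, and it is bounded in terms of $A$ and $\max_z\|c(z)\|$. Any saddle point has $R(q)=R^*$, so $\Reg(h_{q,\lambda})=0$. \hfill\IEEEQED

\emph{Corollary~\ref{cor:net}.} With $\phi$ held fixed, $F$ is convex in $W$ and concave in $\lambda$. Stationarity therefore gives $R(q)=F(q,\lambda)\le F(W'\phi,\lambda)\le R(W'\phi)$ for every $W'$. Take $W'\phi$ to be the projection of $(h^*,v)$. Then $R(W'\phi)-R^*\le\frac34(\beta\varepsilon_h^2+\gamma\varepsilon_v^2)$ by \eqref{eq:sandwich}, and part 3 applies. \hfill\IEEEQED

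\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
We use three published results.
\begin{itemize}
\item FISTA \cite{fista}. For a convex function with $L$-Lipschitz gradient on a closed convex set, $t$ steps of size $1/L$ from $0$ leave error at most $2L\|w^*\|^2/(t+1)^2$, where $w^*$ is a minimizer.
\item Gr\"unbaum's inequality \cite{grunbaum}. A halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.
\item Vector contraction \cite{maurer}. For $L$-Lipschitz functions $g_i$, a class of vector-valued maps $\xi$, and independent random signs, $\E\sup_\xi\sum_i\epsilon_ig_i(\xi(x_i))\le\sqrt2L\,\E\sup_\xi\sum_{i,j}\epsilon_{ij}\xi_j(x_i)$.
\end{itemize}
Put $\delta=e^{-K/(3m)}$. The constant $C$ may change from line to line. All scores are bounded on $\mathcal W$, so Theorem~\ref{thm:exact} bounds both $\nabla_\lambda F_S$ and its Lipschitz constant by $C$.

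\begin{lemma}\label{lem:cut}
In either run of the loop, for every $\lambda\in\Lambda$ there is $k\le K$ with $H_k(\lambda)\le H_k(\lambda_k)+C\delta$.
\end{lemma}
\begin{IEEEproof}
If some $H_k$ is constant, take that $k$. Otherwise, $\mathrm{vol}(\Lambda_{K+1})\le(1-1/e)^K\mathrm{vol}(\Lambda)<\delta^m\mathrm{vol}(\Lambda)$. Some point $\lambda'\in(1-\delta)\lambda+\delta\Lambda$ is therefore removed at some stage $k$. Then $H_k(\lambda')<H_k(\lambda_k)$ and $|H_k(\lambda)-H_k(\lambda')|\le C\delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:opt}
Let $R_S(w)=\max_{\lambda\in\Lambda}F_S(w,\lambda)$ and $R_S^*=\min_{\mathcal W}R_S$. For all $\lambda\in\Lambda$,
\[
F_S(\hat w,\hat\lambda)+\ip{\nabla_\lambda F_S(\hat w,\hat\lambda)}{\lambda-\hat\lambda}\le R_S^*+\frac{3B^2}{(t+1)^2}+C\sqrt\delta .
\]
\end{lemma}
\begin{IEEEproof}
Holding $a=\psi(q,\lambda)$ fixed in \eqref{eq:id} gives $\ell(q+q',\lambda;z)\le\ell(q,\lambda;z)+\ip{\nabla_q\ell}{q'}+Q_\lambda(q')$. For $q'=q_{w'}(x)$, the last term is at most $\frac34\|w'\|^2$ by \eqref{eq:Q}. The convex function $F_S(\cdot,\lambda)$ therefore has a $\frac32$-Lipschitz gradient. With $\epsilon=3B^2/(t+1)^2$, the first run satisfies
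\[
H_k(\lambda_k)\le\min_{w\in\mathcal W}F_S(w,\lambda_k)+\epsilon\le R_S^*+\epsilon .
\]
Convexity in $w$ and concavity in $\lambda$ give $F_S(\hat w,\cdot)\le\sum_k\alpha_kH_k$ on $\Lambda$. By the minimax theorem and Lemma~\ref{lem:cut},
\begin{equation}\label{eq:primal}
F_S(\hat w,\hat\lambda)\le R_S(\hat w)\le\max_{\lambda\in\Lambda}\min_kH_k(\lambda)\le R_S^*+\epsilon+C\delta .
\end{equation}
In the second run, apply Lemma~\ref{lem:cut} at a maximizer of $F_S(\hat w,\cdot)$. Since $H_k\ge F_S(\hat w,\cdot)$, we get $F_S(\hat w,\hat\lambda)\ge R_S(\hat w)-C\delta$. Smoothness in $\lambda$ then yields
\[
C\delta\ge F_S\big(\hat w,\hat\lambda+\sqrt\delta(\lambda-\hat\lambda)\big)-F_S(\hat w,\hat\lambda)\ge\sqrt\delta\,\ip{\nabla_\lambda F_S(\hat w,\hat\lambda)}{\lambda-\hat\lambda}-C\delta .
\]
Thus the inner product is at most $C\sqrt\delta$. Adding \eqref{eq:primal} proves the claim.
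\end{IEEEproof}

We now pass to the population. Let $U(w,\lambda,\lambda')=\tilde F(q_w,h_{q_w,\lambda},\lambda')$ on $\mathcal W\times\Lambda^2$, and let $U_S$ be the corresponding average over the $n$ samples. Since $p_i=n_i/n$, we have $\E U_S=U$. Each summand is a $C$-Lipschitz function of $(q_w(x),\lambda,\lambda')$. Each coordinate of this vector is either constant in $x$ and bounded, or a linear function of $\phi(x)$ with bounded coefficient norm. Symmetrization, which needs only independence, and vector contraction give
\[
\E\sup(U-U_S)+\E\sup(U_S-U)\le C/\sqrt n .
\]
By \eqref{eq:danskin}, the left side in Lemma~\ref{lem:opt} is $U_S(\hat w,\hat\lambda,\lambda)$. Hence \eqref{eq:Ft} gives
\[
J(\hat h)+F_0\le\max_{\lambda\in\Lambda}U(\hat w,\hat\lambda,\lambda)\le R_S^*+\frac{3B^2}{(t+1)^2}+C\sqrt\delta+\sup(U-U_S).
\]
Since $U(w,\lambda,\lambda)=F(q_w,\lambda)$, \eqref{eq:sandwich} gives
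\[
R_S^*\le\OPT+F_0+\tfrac34\min_{w\in\mathcal W}\mathcal E(q_w,h^*)+\sup(U_S-U).
\]
Combine the last two displays, take expectations, and apply \eqref{eq:reg}. For the stated $K$, we have $\sqrt\delta\le(t+1)^{-2}$ and $t=\Omega(T/(m\log T))$. \hfill\IEEEQED

\section{Proof of Theorem~\ref{thm:no}}\label{app:no}
The proof uses distributions for which a whole interval of decision thresholds is optimal. We insert an input inside this interval and show that two different scores, one accepted and one rejected, must be optimal for it. Each of the three properties makes this behavior inconsistent with moving the threshold.

\subsection{The family of distributions}
An \emph{instance} $\nu$ is a finite list of \emph{atoms}. Atom $j$ has a weight $\nu_j>0$ and a position $u_j\in(0,1/2)$. The weights sum to one, and positions may repeat. The input is $X=(j,e)$ with $e\in\{-1,1\}$, and
\[
P(X=(j,e))=\frac{\nu_j}2,\qquad P(z\mid j,e)=\pi_{u_j,e}(z),\qquad \pi_{u,e}(z)=\frac14\Big(1+e\,uy+\frac e2\chi(z)\Big).
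\]
Here $\chi=1-2s$ for DP and EO, and $\chi=y(1-2s)$ for AP. Let $\mathcal T$ consist of these distributions.

The variable $Z$ is uniform, so $g_{DP}=1-2s$, $g_{AP}=y(1-2s)$ and $g_{EO}=(1+y)(1-2s)$. In each case, $\E[Y\mid X]=eu_j$ and $\E[g\mid X]=e/2$. Call $h_j=\frac12(h(j,1)-h(j,-1))\in[-1,1]$ the \emph{decision} at atom $j$. Then
\[
\err(h)=\frac12-\frac12\sum_j\nu_ju_jh_j,\qquad\E[gh]=\frac12\sum_j\nu_jh_j .
\]
Because all $u_j$ are positive and $2\tau<1$, an optimal classifier satisfies
\begin{itemize}
\item[(E1)] $\sum_j\nu_jh_j=2\tau$;
\item[(E2)] there are no $i,j$ with $u_i<u_j$, $h_i>-1$ and $h_j<1$.
\end{itemize}
Indeed, if (E1) failed we could increase a decision, and if (E2) failed we could trade $h_i$ for $h_j$. The optimal decisions are thus $1$ above some threshold $u^*\in(0,1/2)$ and $-1$ below it. So $\lambda^*=(u^*,0)$ verifies Assumption~\ref{as:mult} with $A=1$.

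An instance is \emph{split at} a nonempty interval $(\underline u,\overline u)\subset(0,1/2)$ if no atom lies in the interval and the atoms above it have total weight $\frac12+\tau$. In that case, (E1) and (E2) force $h_j=1$ above the interval and $h_j=-1$ below it.

\subsection{Saddle points of an exact formulation}
Fix a formulation that is exact on $\mathcal T$. By restricting to the affine hull of $\Lambda$, we may assume that $\Lambda$ affinely spans $\R^{d_\lambda}$. Collect the scores of the two inputs of atom $j$ in $q_j=(q_{j,1},q_{j,-1})$, and put
\[
\Phi(q_j,\lambda;u)=\frac12\sum_{e,z}\pi_{u,e}(z)\,\ell(q_{j,e},\lambda;z),\qquad G_j=\big(1,\nabla_\lambda\Phi(q_j,\lambda;u_j)\big).
\]
Then $F=\sum_j\nu_j\Phi(q_j,\lambda;u_j)$, and the decision at atom $j$ depends only on $(q_j,\lambda)$. The pair $(q,\lambda)$ is a saddle point if and only if
\begin{itemize}
\item[(S1)] each $q_j$ minimizes $\Phi(\cdot,\lambda;u_j)$;
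\item[(S2)] $\sum_j\nu_j\ip{\nabla_\lambda\Phi(q_j,\lambda;u_j)}{\lambda'-\lambda}\le0$ for all $\lambda'\in\Lambda$.
\end{itemize}
For fixed $\lambda$, condition (S2) depends only on the \emph{moment} $\sum_j\nu_jG_j$.

As in any zero-sum game, the saddle points form a product set. Let $D(\nu)$ be its multiplier factor. It is convex, being the set of maximizers of the concave function $\inf_qF(q,\cdot)$.

\begin{lemma}\label{lem:flat}
Let $(q,\lambda)$ be a saddle point of $\nu$ and let $\lambda'\in D(\nu)$. For each $j$, the function $\Phi(q_j,\cdot;u_j)$ agrees at $\lambda'$ with its tangent plane at $\lambda$, and $G_j$ is the same at $\lambda$ and $\lambda'$.
\end{lemma}
\begin{IEEEproof}
By concavity, each function lies below its tangent plane. By (S2), the weighted sum of these planes at $\lambda'$ is at most $F(q,\lambda)=F(q,\lambda')$. So each function touches its plane at $\lambda'$. A differentiable function that touches an affine majorant at an interior point of its domain has the same gradient there.
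\end{IEEEproof}

The \emph{rank} of a split instance is the least dimension of $\mathrm{span}\{G_j\}$ over its saddle points within the bound $M$ of Definition~\ref{def:exact}. Let $\varrho\le d_\lambda+1$ be the largest rank of a split instance. A split instance of rank $\varrho$ is called \emph{maximal}.

\begin{lemma}\label{lem:limit}
Let $\nu$ be maximal. Let $\nu^t$, $t\ge1$, be split instances obtained by reweighting its atoms and adding a fixed number of new atoms. Suppose that the old weights tend to $\nu_j$ and the new positions tend to $u\in(0,1/2)$. Choose a bounded saddle point of each $\nu^t$ that attains its rank. Every limit point of this sequence consists of a saddle point $(q,\lambda)$ of $\nu$ with $\dim\mathrm{span}\{G_j\}=\varrho$, together with minimizers of $\Phi(\cdot,\lambda;u)$. Moreover, $\nu^t$ is maximal for all large $t$.
\end{lemma}
\begin{IEEEproof}
The new weights tend to zero, and (S1) and (S2) pass to the limit by continuity. The limit is a bounded saddle point of $\nu$, so its span has dimension at least $\varrho$. Linear independence is an open condition. Along the convergent subsequence, the rank of $\nu^t$ is therefore eventually at least this dimension. It is also at most $\varrho$, so both equal $\varrho$. The last claim follows because every subsequence has a convergent subsequence.
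\end{IEEEproof}

\begin{lemma}\label{lem:insert}
Let $\nu$ be maximal and split at $(\underline u,\overline u)$, and let $u$ lie in this interval. There are a saddle point $(q,\lambda)$ of $\nu$, minimizers $q^+,q^-$ of $\Phi(\cdot,\lambda;u)$, and maximal instances $\nu^+,\nu^-$ with the following properties.
\begin{enumerate}
\item Each $\nu^\pm$ consists of the reweighted atoms of $\nu$ and one atom at $u$. The instance $\nu^+$ is split at $(\underline u,u)$, and $\nu^-$ is split at $(u,\overline u)$.
\item The pair $((q,q^\pm),\lambda)$ is a saddle point of $\nu^\pm$, with the same moment as $(q,\lambda)$ has in $\nu$.
\item $\nabla_\lambda\Phi(q^+,\lambda;u)\ne\nabla_\lambda\Phi(q^-,\lambda;u)$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take small $\delta_t\downarrow0$. Form $\nu^t$ by multiplying the weights of $\nu$ by $1-\delta_t$ and adding atoms at $u\pm\delta_t$ with weights $(\frac12\pm\tau)\delta_t$. This instance is split between the new atoms. Their decisions are therefore $\pm1$, and the old atoms keep the decisions $h_j$ that they have in $\nu$.

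Pass to a convergent subsequence as in Lemma~\ref{lem:limit}. Let $(q,\lambda)$ and $q^\pm$ be the limits. Choose a set $I$ of $\varrho$ old atoms whose limit vectors $G_j$ are independent. For large $t$, the vectors $G_j^t$, $j\in I$, form a basis of the span at the chosen saddle point of $\nu^t$. The vectors of the new atoms can thus be written as
\[
G^t_\pm=\sum_{j\in I}\alpha_j^{\pm,t}G_j^t .
\]
The coefficients converge, because the limiting Gram matrix is invertible. Set them to zero outside $I$.

Fix one sign. In $\nu^t$, add a small weight $\eta$ to the corresponding new atom and subtract $\eta\alpha_j^{\pm,t}$ from each old atom $j$. The moment is unchanged, and its first coordinate shows that the total weight is still one. So the same scores and multiplier form a saddle point of the modified instance, with the same decisions. Applying (E1) to both instances gives $\sum_j\alpha_j^{\pm,t}h_j=\pm1$. In the limit,
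\begin{equation}\label{eq:alpha}
\big(1,\nabla_\lambda\Phi(q^\pm,\lambda;u)\big)=\sum_{j\in I}\alpha_j^\pm G_j,\qquad\sum_{j\in I}\alpha_j^\pm h_j=\pm1 .
\end{equation}
In particular, $\alpha^+\ne\alpha^-$, and independence proves part 3.

Define $\nu^\pm$ by giving weight $\nu_j-\eta\alpha_j^\pm$ to atom $j$ and weight $\eta$ to an atom at $u$. The first identity in \eqref{eq:alpha} proves part 2. The second gives $\sum_j(\nu_j-\eta\alpha_j^\pm)h_j\pm\eta=2\tau$, so $\nu^\pm$ is split as claimed. By Lemma~\ref{lem:limit}, both instances are maximal for small $\eta>0$.
\end{IEEEproof}

Among all maximal instances, choose $\nu$ with $\dim D(\nu)$ as small as possible. Fix $u$, $(q,\lambda)$, $q^\pm$ and $\nu^\pm$ as in Lemma~\ref{lem:insert}.

\begin{lemma}\label{lem:move}
The sets $D(\nu^+)$ and $D(\nu^-)$ contain $\lambda$, are contained in $D(\nu)$, and have the same affine hull. There is a multiplier $\lambda'\in D(\nu^-)\setminus D(\nu^+)$.
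\end{lemma}
\begin{IEEEproof}
Both sets contain $\lambda$ by Lemma~\ref{lem:insert}. Let $\lambda''\in D(\nu^\pm)$. Then $((q,q^\pm),\lambda'')$ is a saddle point of $\nu^\pm$. By Lemma~\ref{lem:flat}, its vectors $G$ are the same as at $\lambda$. The moments of $\nu$ and $\nu^\pm$ therefore agree at $\lambda''$ as well, so $\lambda''\in D(\nu)$. Since $\nu^\pm$ are maximal, the choice of $\nu$ forces all three sets to have the same affine hull.

Apply Lemma~\ref{lem:insert} to $\nu^-$ at a position $u'\in(u,\overline u)$. This gives an instance $\nu'$ that has an atom at $u'$ and is split at $(u',\overline u)$, together with a multiplier $\lambda'\in D(\nu^-)\cap D(\nu')$.

Suppose that $\lambda'\in D(\nu^+)$. List the atoms of $\nu^+$ and $\nu'$ together with halved weights, and give each atom its score from a saddle point at $\lambda'$. Conditions (S1) and (S2) hold, so this is a saddle point. The atom of $\nu^+$ at $u$ has decision $1$, while the atom of $\nu'$ at $u'>u$ has decision $-1$. This contradicts (E2).
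\end{IEEEproof}

\subsection{The three cases}
\emph{Case 1.} Strict concavity gives $D(\nu^-)=\{\lambda\}\subseteq D(\nu^+)$, contradicting Lemma~\ref{lem:move}.

\emph{Case 2.} The function $\Phi(\cdot,\cdot;u)$ is the objective of a one-atom instance, so it satisfies the PL condition. Let $d\in\Lambda-\lambda$ and $t\downarrow0$. Since $q^\pm$ are minimizers at $\lambda$, smoothness gives $\nabla_q\Phi(q^\pm,\lambda+td;u)=\mathcal O(t)$. Hence
\[
0\le\Phi(q^\pm,\lambda+td;u)-\inf\Phi(\cdot,\lambda+td;u)=\mathcal O(t^2).
\]
Subtracting the two estimates shows that $\nabla_\lambda\Phi(q^+,\lambda;u)-\nabla_\lambda\Phi(q^-,\lambda;u)$ is orthogonal to $d$. These directions span $\R^{d_\lambda}$, contradicting part 3 of Lemma~\ref{lem:insert}. If the PL condition is imposed on the parameters of a differentiable surjective model, apply the same argument at preimages of $q^\pm$.

\emph{Case 3.} Take $\lambda'$ from Lemma~\ref{lem:move}, put $d=\lambda'-\lambda$, and define, for $\theta,t\in[0,1]$,
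\[
\zeta(\theta,t)=\Phi\big(q^-+\theta(q^+-q^-),\lambda+td;u\big),\qquad\omega(\theta)=\partial_t\zeta(\theta,0).
\]
By convexity, $\zeta(\cdot,0)$ is constant. Thus $\omega$ is the limit of the convex functions $(\zeta(\cdot,t)-\zeta(\cdot,0))/t$ as $t\downarrow0$, and is convex.

By (S1), $\nabla_q\Phi(q^\pm,\cdot;u)$ vanishes on the convex set $D(\nu^\pm)$. Its derivative at $\lambda$ therefore vanishes on the span of $D(\nu^\pm)-\lambda$. By Lemma~\ref{lem:move}, both spans contain $d$. Since the mixed derivative is continuous, Schwarz's theorem gives $\omega'(0)=\omega'(1)=0$. A convex function with these endpoint derivatives is constant. Consequently,
\[
\zeta(1,1)\le\zeta(1,0)+\omega(1)=\zeta(0,0)+\omega(0)=\zeta(0,1)\le\zeta(1,1).
\]
The first inequality is concavity. The second equality is Lemma~\ref{lem:flat} applied to $\nu^-$. The last inequality holds because $q^-$ is a minimizer at $\lambda'\in D(\nu^-)$.

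Equality therefore holds throughout. So $q^+$ minimizes $\Phi(\cdot,\lambda';u)$. Also, $\Phi(q^+,\cdot;u)$ touches its tangent plane from $\lambda$ at $\lambda'$, so its gradient is the same at both points. Since $\lambda'\in D(\nu)$, the old scores $q_j$ are minimizers at $\lambda'$, and their vectors $G_j$ are unchanged by Lemma~\ref{lem:flat}. Thus $((q,q^+),\lambda')$ satisfies (S1) and has the same moment in $\nu^+$ as the saddle point $(q,\lambda')$ has in $\nu$. Hence $\lambda'\in D(\nu^+)$, a contradiction. \hfill\IEEEQED

\section{Analysis of Two Simple Examples}\label{app:ex}
\emph{Cross-entropy parity.} Take two equally likely groups that can be identified from $X$. In group $0$, let $P(Y=1\mid X)=1/5$. Let $H\approx0.722$ be the binary entropy of $1/5$ in bits. In group $1$, let the label be a fair coin on a fraction $H$ of the inputs and a function of $X$ on the rest.

The true conditional probabilities minimize the cross entropy and give both groups the value $H$. They are therefore the global solution under cross-entropy parity, with infinite logits allowed. Their error rates after thresholding are $0.2$ and $H/2\approx0.361$. For AP with $\tau=0$, Assumption~\ref{as:mult} holds with $\lambda^*=(1/2,0)$ and $A=1$, because $\mathcal L(h,\lambda^*)$ is the error of group $1$ and $\OPT=H/2$. Every saddle point of \eqref{eq:loss} therefore has zero accuracy gap.

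\emph{The product bound.} Let $0<2\varepsilon_v\le\varepsilon_h<1$, and let $S$ be independent of $(X,Y)$, so that every classifier is fair. Take two inputs of probability $\varepsilon_h^2/2$ each, with $\phi=0$ and $\E[Y\mid X]=\pm2\varepsilon_v/\varepsilon_h$. Put the remaining probability on an input with $\phi=1$ and $Y=1$. The approximation errors in Corollary~\ref{cor:net} are then exactly $\varepsilon_h$ and $\varepsilon_v$. Any classifier that depends on $X$ only through $\phi$ treats the first two inputs alike, so its excess error is at least $\varepsilon_h\varepsilon_v$.

\end{document}
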